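\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{Optimal Gradient Coding in Decentralized Learning\\ for Evading the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which gradient code is best for GOCO, the gossip-based method of Li and Skoglund for decentralized learning with stragglers. Stragglers slow GOCO down but do not move its fixed point, so we judge a code by the mean squared distance of that point from the optimum. We determine the smallest worst-case value of this error over nonnegative codes on every communication graph, up to absolute constants in storage and error and one factor of the condition number. When each device stores a fraction $d/n$ of the data, the spectral gap is replaced by the value $\Lambda(d)$ of a semidefinite program. On vertex-transitive graphs, this value behaves like the Laplacian eigenvalue of index $\Theta(d)$. Codes that ignore the graph, including randomly placed pair-wise balanced codes, remain limited by the spectral gap. On a ring of $n$ devices with a small learning rate, their error is at least of order $n^4/d$, whereas the optimal order is $n^4/d^5$.
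\end{abstract}

\section{Introduction}
In decentralized learning, devices train a common model by combining local gradient steps with gossip over a sparse graph. Two obstacles arise. Some devices straggle, and devices with different data pull their models in different directions. Gradient coding was invented for the first obstacle in systems with a server \cite{tandon,bitar}: the data are replicated, and every device computes a linear combination of several partial gradients. Li and Skoglund \cite{goco} brought this idea to gossip networks. Their method, GOCO, inherits the pair-wise balanced code of \cite{bitar}. That code prescribes how often two data subsets are stored together, but says nothing about where in the graph they are stored.

A straggler in GOCO skips its gradient step and its gossip step together. The method is therefore randomized block coordinate descent on the penalized loss that underlies decentralized gradient descent \cite{yuan}, and its fixed point is the same for every straggler pattern, with or without redundancy. The same invariance is known for asynchronous decentralized gradient descent \cite{wu}. It follows that the code acts on the second obstacle, because it decides how far the fixed point is from the optimum. How small can a code with a given storage budget make this bias on a given graph?

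Existing analyses mostly take the data assignment as given. The heterogeneity term in the rates of \cite{koloskova} is proportional to the inverse square of the spectral gap. The recent analysis \cite{takezawa} replaces the gap by a spectral average in the noise term, but keeps it in the heterogeneity term, where it appears unavoidable. The bias for a given assignment is described in \cite{vogels,versini}, and \cite{lebars} adapts the graph to known heterogeneity. Random replication is examined in \cite{neglia}. The codes of \cite{codgrad} let each device decode the full gradient from its neighbors, which requires every neighborhood to hold all the data. To our knowledge, neither the best dependence on the graph under a storage budget nor a lower bound over all codes was known.

In this paper, we provide both. We introduce a graph parameter $\Lambda(d)$, which equals the spectral gap $\lambda_2$ at $d=1$ and is nondecreasing in the redundancy $d$. We construct codes that replace the factor $1/\lambda_2^2$ in the bias by $O(1/(d\,\Lambda(d/C)^2))$, where $C$ is an absolute constant. They use no information about the data and no additional messages. We also prove that no nonnegative code does better than order $1/(d\,\Lambda(32d)^2)$, and that codes placed without regard to the graph do no better than order $1/(d\lambda_2^2)$ for $d\le n/2$. The bounds hold on every connected weighted graph and contain no logarithms. Finally, we give an explicit code of optimal order for rings.

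\section{System Model}
There are $n$ devices and $m$ data subsets with losses $f_k(x)=\E_\xi F_k(x,\xi)$, $x\in\R^D$. The goal is the minimizer $x^*$ of $f=\frac1m\sum_k f_k$. The gossip matrix $W=(w_{ij})$ is symmetric, nonnegative and doubly stochastic, and its graph is connected. The Laplacian $\Delta=I-W$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ and pseudoinverse $\Delta^+$. For matrices, $\ip{\cdot}{\cdot}$ is the trace inner product, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the spectral norm.

A \emph{code with redundancy $d$} is a nonnegative matrix $A=(a_{ik})\in\R^{n\times m}$ such that
\begin{align}
\sum_i a_{ik}=\frac nm,\qquad \alpha_i:=\sum_k a_{ik}\in\Big[\frac12,2\Big],\qquad |\{k:a_{ik}>0\}|\le\frac{dm}{n}
\end{align}
for all $i$ and $k$. Thus all subsets count equally, the devices have comparable total weights, and no device stores more than a fraction $d/n$ of the subsets. We write $\mathcal C(d)$ for the set of these codes. In \cite{goco}, subset $k$ has the coefficient $n/(md_k)$ on each of the $d_k$ devices that hold it, up to a rescaling of the learning rate.

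In iteration $t$, device $i$ straggles ($I_i^t=0$) with probability $p<1$ and works ($I_i^t=1$) otherwise, independently of everything else. The GOCO recursion is
\begin{align}\label{goco}
x_i^{t+1}=x_i^t+I_i^t\Big(-\eta\sum_k a_{ik}\nabla F_k(x_i^t,\xi_{i,k}^t)+\gamma\sum_j w_{ij}(x_j^t-x_i^t)\Big),
\end{align}
with $\eta,\gamma>0$. We put $\tau=\eta/\gamma$, stack the $x_i$ as the rows of $X\in\R^{n\times D}$, and write $\bar x$ for their average. With $H(X)=\sum_{i,k}a_{ik}f_k(x_i)$, the mean of the bracket in (\ref{goco}) vanishes for all $i$ exactly at a solution $X^\circ$ of
\begin{align}\label{fixed}
\nabla H(X^\circ)+\Delta X^\circ/\tau=0.
\end{align}
This equation does not involve $p$. Our aim is to choose $A$ so that the rows of $X^\circ$ are close to $x^*$ for all data.

\section{The Proposed Codes}
The gradients $\nabla f_k(x^*)$ sum to zero, and the code spreads them over the devices. Their effect is described by the positive semidefinite matrix
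\begin{align}\label{Gamma}
\Gamma=\frac mn A\Pi A^T=\frac mn AA^T-\frac1n\alpha\alpha^T,\qquad \Pi=I_m-\frac1m\one\one^T .
\end{align}
Note that $\Gamma\one=0$. By Cauchy--Schwarz, the storage constraint gives
\begin{align}\label{diag}
\frac mn(AA^T)_{ii}\ge\frac{\alpha_i^2}{d}.
\end{align}
Hence a sparse code cannot make the trace of $\Gamma$ small. It can, however, keep $\Gamma$ away from the directions that gossip damps slowly. We do this in three steps.

First, we choose a subspace that approximates all slowly varying functions on the graph and whose orthogonal projection $P$ has diagonal entries $O(d/n)$. The lowest eigenvectors of $\Delta$ will not do in general. Some of them may be concentrated on a few devices, which would then have to store everything.

Second, we construct a random sparse vector $y\ge0$ with $Py=\one$. This is a quadrature rule that averages every function in the subspace exactly. It has small covariance, and it uses each individual device with probability $O(d/n)$.

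Third, we select $O(m)$ outcomes of $y$ and merge them into the $m$ columns of $A$. The resulting code satisfies $\Gamma\preceq O(1/d)(I-P)$.

Rules that average Laplacian eigenvectors exactly are known as graphical designs \cite{steinerberger,st}, and positive exact rules on independent random nodes exist with logarithmic oversampling \cite{neumayer}. Our second step builds on the martingale rounding of \cite{cube,bansal}. What it adds is the bound on the probability of using each device, which is needed for the storage constraint. The third step uses a form of the Kadison--Singer theorem \cite{mss,kls}.

\section{Theoretical Analysis}
We begin with the assumptions and the two quantities that the main theorem relates.

\begin{assumption}\label{a1}
Every $f_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}\label{a2}
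The samples are independent, and the stochastic gradients are unbiased with variance at most $\sigma^2$. We write $\sigma_A^2=\sigma^2\max_i\sum_k a_{ik}^2$.
\end{assumption}
\begin{assumption}\label{a3}
For some $\zeta>0$, $\frac1m\sum_k\|\nabla f_k(x^*)\|^2\le\zeta^2$.
\end{assumption}

Under Assumption \ref{a1}, $H$ is $\mu/2$-strongly convex and $2L$-smooth. Hence (\ref{fixed}) has a unique solution. Moreover, for $Z=X-X'$ and $U=\nabla H(X)-\nabla H(X')$,
\begin{align}\label{coco}
\ip ZU\ge\frac\mu2\|Z\|_F^2,\qquad \|U\|_F^2\le2L\ip ZU .
\end{align}

\begin{definition}
(Bias). $\mathcal B(A)$ is the supremum of $\frac1n\sum_i\|x_i^\circ-x^*\|^2$ over all losses satisfying Assumptions \ref{a1} and \ref{a3}.
\end{definition}

\begin{definition}\label{defL}
(Coded spectral gap). A symmetric matrix is \emph{doubly nonnegative} if it is positive semidefinite and has nonnegative entries. For real $1\le d<n$, let $\Lambda(d)$ be the largest $\lambda$ such that
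\begin{align}\label{Lambda}
\ip\Delta Y\ge\lambda\Big(\tr Y-\frac dn\one^TY\one\Big)\quad\text{for all doubly nonnegative }Y\in\R^{n\times n}.
\end{align}
\end{definition}

The function $\Lambda$ is nondecreasing, and each of its values is given by a semidefinite program. It relaxes the smallest Dirichlet eigenvalue of sets of about $n/d$ devices, in the spirit of the relaxation of the spectral profile in \cite{rst}.

Six lemmas lead to the theorem, and they are proved in Appendices A--F. The first shows that the iterates approach $X^\circ$, with stragglers entering only through the effective time $(1-p)T$.

\begin{lemma}\label{lconv}
Let Assumptions \ref{a1} and \ref{a2} hold, $\eta\le1/(32L)$ and $\gamma\le1/8$. Let $\omega$ be the largest diagonal entry of $(I+\Delta/(2L\tau))^{-1}$, so that $\omega\le\frac1n+2L\tau\max_i\Delta^+_{ii}$. Then, for every code,
\begin{align}
\E\Big[\|\bar x^T-\bar x^\circ\|^2+\frac\omega n\|X^T-X^\circ\|_F^2\Big]\le\frac2n e^{-(1-p)T\eta\mu/8}\|X^0-X^\circ\|_F^2+\frac{16\,\omega\eta\sigma_A^2}{\mu},
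\end{align}
where $X^T$ and $\bar x^T$ are the iterates after $T$ steps.
\end{lemma}

The second lemma reduces the bias to the matrix $\Gamma$.

\begin{lemma}\label{lbias}
Let $K=\mu\diag(\alpha)+\Delta/\tau$. Every code satisfies
\begin{align}
\zeta^2\Gamma\preceq\mathcal B(A)K^2\qquad\text{and}\qquad
\mathcal B(A)\le4\zeta^2\min\big\{\|\Gamma\|/\mu^2,\ \kappa\tau^2\|\Delta^+\Gamma\Delta^+\|\big\}.
\end{align}
\end{lemma}

The next three lemmas carry out the three steps of the construction.

\begin{lemma}\label{lsub}
For $1\le r<n$, there is an orthogonal projection $P$ with $P\one=\one$, $P_{ii}\le32r/n$ for all $i$, and
\begin{align}
I-P\preceq320\,\Delta^2/\Lambda(r)^2 .
\end{align}
\end{lemma}

\begin{lemma}\label{lquad}
Let $P$ be an orthogonal projection with $P\one=\one$ and $P_{ii}\le q\le1/2$ for all $i$. There is a random vector $y\in[0,1/q]^n$ with finitely many outcomes, each satisfying $Py=\one$ and having at most $7qn$ nonzero entries, such that
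\begin{align}
\E y=\one,\qquad \Pr(y_i>0)\le80q\ \text{ for all }i,\qquad \Cov(y)\preceq\frac{80}{q}I .
\end{align}
\end{lemma}

\begin{lemma}\label{lcode}
Let $P$ and $q$ be as in Lemma \ref{lquad}, let $m\ge n$, and put $C_1=61440$. There is a code $A\in\mathcal C(C_1qn)$ with entries at most $1/(qm)$ and
\begin{align}
\Gamma\preceq\frac{160}{qn}(I-P).
\end{align}
\end{lemma}

The last lemma evaluates $\Lambda$. We call $W$ vertex-transitive if it is invariant under a transitive group of permutations of the devices.

\begin{lemma}\label{lval}
For every $W$, we have $\Lambda(1)=\lambda_2$, and $\Lambda(d)\le8\lambda_{\lceil8d\rceil}$ for $1\le d\le n/8$. If $W$ is vertex-transitive, then also $\Lambda(d)\ge\lambda_{\lfloor d\rfloor+1}$.
\end{lemma}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every gossip matrix $W$.

(a) If $1\le d<n/32$, then every $A\in\mathcal C(d)$ satisfies
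\begin{align}
\mathcal B(A)\ge\frac{\zeta^2}{32\,d\,\big(\mu+\Lambda(32d)/\tau\big)^2}.
\end{align}

(b) If $C\le d\le n\le m$, then there is $A\in\mathcal C(d)$, depending only on $W$, $m$ and $d$, such that for all $\mu,L,\zeta,\tau$,
\begin{align}
\mathcal B(A)\le\frac{C\kappa\,\zeta^2}{d\,\big(\mu+\Lambda(d/C)/\tau\big)^2}.
\end{align}

(c) If $d\le n$ and $A\in\mathcal C(d)$ is random with a law that is invariant under permutations of the devices, then
\begin{align}
\E\,\mathcal B(A)\ge\Big(\frac1d-\frac1n\Big)\frac{\zeta^2}{(2\mu+\lambda_2/\tau)^2}.
\end{align}
\end{theorem}

\begin{proof}
(a) Fix $\lambda>\Lambda(32d)$. By Definition \ref{defL} and scaling, some doubly nonnegative $Y$ has $\tr Y-\frac{32d}n\one^TY\one=1$ and $\ip\Delta Y\le\lambda$. The matrix $M=(I+\Delta/(4\lambda))^{-1}$ is a power series in $W$ with nonnegative coefficients, and $M\one=\one$. Hence $Y'=MYM$ is doubly nonnegative and $\one^TY'\one=\one^TY\one$. Comparing eigenvalues gives $M^2\succeq I-\Delta/(2\lambda)$ and $M^2\Delta^2\preceq\lambda\Delta$, so
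\begin{align}\label{smooth}
\tr Y'\ge\frac12+\frac{32d}n\one^TY'\one,\qquad \ip{\Delta^2}{Y'}\le\lambda^2 .
\end{align}
Both $AA^T$ and $Y'$ have nonnegative entries, so we may drop the off-diagonal terms of $\ip{AA^T}{Y'}$. By (\ref{Gamma}), (\ref{diag}) and (\ref{smooth}),
\begin{align*}
\ip\Gamma{Y'}\ge\frac{\tr Y'}{4d}-\frac4n\one^TY'\one\ge\frac{\tr Y'}{8d}.
\end{align*}
On the other hand, the triangle inequality and $\tr Y'\ge1/2$ give
\begin{align*}
\ip{K^2}{Y'}^{1/2}=\|K(Y')^{1/2}\|_F\le2\mu\sqrt{\tr Y'}+\lambda/\tau\le2(\mu+\lambda/\tau)\sqrt{\tr Y'} .
\end{align*}
Insert both bounds into $\zeta^2\ip\Gamma{Y'}\le\mathcal B(A)\ip{K^2}{Y'}$, which follows from Lemma \ref{lbias}, and let $\lambda$ decrease to $\Lambda(32d)$.

(b) Take $C\ge32C_1$, $q=d/(C_1n)$ and $r=qn/32$. Then $q\le1/2$ and $1\le d/C\le r<n$. Lemmas \ref{lsub} and \ref{lcode} give $A\in\mathcal C(d)$ with
\begin{align*}
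\|\Gamma\|\le\frac{160C_1}{d},\qquad \|\Delta^+\Gamma\Delta^+\|\le\frac{160C_1}{d}\cdot\frac{320}{\Lambda(r)^2}.
\end{align*}
For large enough $C$, the claim follows from Lemma \ref{lbias}, the monotonicity of $\Lambda$, and $\min\{a^{-2},b^{-2}\}\le4(a+b)^{-2}$.

(c) Since $\sum_i\alpha_i=n$, (\ref{Gamma}) and (\ref{diag}) give $\tr\Gamma\ge(\frac1d-\frac1n)\|\alpha\|^2\ge(\frac1d-\frac1n)n$. The matrix $\E\Gamma$ is invariant under permutations and annihilates $\one$. Therefore
\begin{align}\label{obl}
\E\Gamma=\frac{\E\tr\Gamma}{n-1}\Big(I-\frac{\one\one^T}n\Big)\succeq\Big(\frac1d-\frac1n\Big)\Big(I-\frac{\one\one^T}n\Big).
\end{align}
For a unit eigenvector $v$ of $\lambda_2$, Lemma \ref{lbias} gives $\zeta^2v^T\Gamma v\le\mathcal B(A)(2\mu+\lambda_2/\tau)^2$. Taking expectations completes the proof.
\end{proof}

\begin{remark}
Parts (a) and (b) together say that, with a constant factor more storage, the proposed code has at most $O(\kappa)$ times the bias of any code, for all learning rates at once. Part (c) covers any fixed code in $\mathcal C(d)$, pair-wise balanced or not, that is laid on the graph in random order.

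On vertex-transitive graphs, $\Lambda$ can be read from the spectrum by Lemma \ref{lval}. On other graphs, $\lambda_d$ can be far too optimistic. Taking $Y=e_ie_i^T$ in (\ref{Lambda}) gives $\Lambda(d)\le2(1-w_{ii})$ for all $d\le n/2$. One device weakly attached to an expander therefore keeps $\Lambda$ small, although $\lambda_3$ is of order one.
\end{remark}

\begin{remark}
Let $T_p=(1-p)T\ge2$, $\gamma=1/8$ and $\eta=24\ln T_p/(\mu T_p)$, with $T$ so large that $\eta\le1/(32L)$. Put $R_0^2=\frac1n\sum_i\|x_i^0-x^*\|^2$. For the code in part (b), Lemma \ref{lconv} gives, up to logarithms of $T_p$,
\begin{align}
\E\|\bar x^T-x^*\|^2=\tilde O\bigg(\frac{\sigma_A^2}{\mu^2nT_p}+\frac{\kappa}{\mu^2T_p^2}\Big(\sigma_A^2\max_i\Delta_{ii}^++\frac{\zeta^2}{d\,\Lambda(d/C)^2}\Big)+\frac{R_0^2}{T_p^3}\bigg).
\end{align}
The corresponding heterogeneity term in \cite{koloskova,takezawa} has the squared spectral gap in place of $d\,\Lambda(d/C)^2$. By Lemma \ref{lcode}, $\sigma_A^2=O(\sigma^2n/(dm))$, which is the best possible order by (\ref{diag}). Unlike the $1/\sqrt T$ bound of \cite{goco}, this rate needs neither bounded gradients nor a large $\mu$.
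\end{remark}

\section{Examples}
Consider a torus of fixed dimension $\delta$ with equal sides and a fixed edge weight $w$. Its eigenvalues satisfy $\lambda_k\asymp(k/n)^{2/\delta}$ for $k\ge2$. Let $\kappa$ be fixed, $m\ge n$, $C\le d\le n/256$ and $\mu\tau\le\lambda_2$. Theorem \ref{main} and Lemma \ref{lval} give
\begin{align}
\inf_{A\in\mathcal C(d)}\mathcal B(A)\asymp\tau^2\zeta^2\,\frac{n^{4/\delta}}{d^{1+4/\delta}},
\end{align}
and the codes of part (c) are worse by a factor of order at least $d^{4/\delta}$. On a ring, redundancy of order $n^{4/5}$ is thus necessary and sufficient to reach the bias $\tau^2\zeta^2$ of an uncoded expander.

The constant $C$ in our proof is very large, so we also give an explicit ring code with small constants. It combines antithetic stratified sampling \cite{haber} with pairwise independent choices. Let $n=sd$ with $s$ prime and $d$ even, and let $m=s^e\ge n/2$. Cut the ring into $d/2$ arcs of $2s$ devices. Reflection in the midpoint splits each arc into $s$ mirror pairs, which we label by $\mathbb F_s$. Label the subsets by $k\in\mathbb F_s^e$, and choose distinct $b_1,\dots,b_{d/2}\in\mathbb F_s^e$ with first coordinate $1$. In arc $j$, store subset $k$ on the pair labeled $b_j^Tk$, with the equal coefficients $n/(md)$ used in \cite{goco}. This code lies in $\mathcal C(d)$ and has $\alpha=\one$.

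For uniform $k$, the labels $b_j^Tk$ are uniform and pairwise independent. Computing the covariance of a random column therefore gives $\Gamma=\frac2dP_0$, where $P_0$ projects onto the vectors that are mirror symmetric and sum to zero on every arc. Let $v$ be such a vector supported on one arc. Let $z$ be supported on the $2s-2$ interior devices of that arc and solve $\Delta z=v$ at those devices. Then $\Delta z$ is supported on the arc, is symmetric and sums to zero, so $\Delta z=v$ at the two end devices as well. Hence $\|\Delta^+v\|\le\|z\|\le\|v\|/\lambda_0$, where
\begin{align*}
\lambda_0=4w\sin^2\frac{\pi}{4s-2}\ge\frac{wd^2}{n^2}
\end{align*}
is the smallest Dirichlet eigenvalue of the interior. The solutions $z$ for different arcs have disjoint supports, so the same bound holds on the whole range of $P_0$. By Lemma \ref{lbias},
\begin{align}
\|\Delta^+\Gamma\Delta^+\|\le\frac{2}{d\lambda_0^2},\qquad \mathcal B(A)\le\frac{8\kappa\tau^2\zeta^2}{w^2}\cdot\frac{n^4}{d^5}.
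\end{align}

For $\kappa=1$ and $\tau\to0$, the formula in Appendix B gives $\mathcal B(A)\sim\tau^2\zeta^2\|\Delta^+\Gamma\Delta^+\|$. By (\ref{obl}) and $\lambda_2=4w\sin^2(\pi/n)$, laying this same code on the ring in random order multiplies the expected bias by at least
\begin{align*}
\frac{s-1}{2s}\left(\frac{\sin(\pi/(4s-2))}{\sin(\pi/n)}\right)^4 .
\end{align*}
This factor exceeds $139$ for $(n,d)=(176,16)$ and $2100$ for $(n,d)=(992,32)$.

\section{Conclusions}
We characterized the smallest bias that a nonnegative gradient code can give GOCO on any graph. Redundancy placed without regard to the graph gains about a factor $d$ at best, while well-placed redundancy also replaces the spectral gap by $\Lambda(d)$. The lower bounds concern the models held by the devices under the recursion (\ref{goco}). They do not cover signed codes, or methods with additional state such as gradient tracking \cite{nedic}. A factor $\kappa$ remains between the upper and lower bounds, and the general construction is an existence proof. Closing that factor and finding an efficient construction with small constants are left open.

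\appendices

\section{Proof of Lemma \ref{lconv}}
We measure the distance to the fixed point in a locally averaged norm, an idea taken from \cite{vogels}. Let $M=(I+\Delta/(2L\tau))^{-1}$, $Q=M+\omega I$ and $\|Z\|_Q^2=\ip Z{QZ}$. Then $\frac1n\one\one^T+\omega I\preceq Q\preceq2I$, and the diagonal part of $Q$ satisfies $\diag(Q)\preceq2\omega I\preceq2Q$. Hence the mask $S=\diag(I_1^t,\dots,I_n^t)$ obeys
\begin{align*}
\E[SQS]=(1-p)^2Q+p(1-p)\diag(Q)\preceq2(1-p)Q .
\end{align*}
Put $Z=X^t-X^\circ$, $U=\nabla H(X^t)-\nabla H(X^\circ)$ and $V=\eta U+\gamma\Delta Z$. By (\ref{goco}) and (\ref{fixed}), the next error is $Z'=Z-S(V+\eta\Xi)$. Given the past, the rows of the noise $\Xi$ are independent and centered, with variances at most $\sigma_A^2$. Thus, conditionally on the past,
\begin{align}\label{step}
\E\|Z'\|_Q^2\le\|Z\|_Q^2+(1-p)\big(-2\ip Z{QV}+2\|V\|_Q^2+2\omega n\eta^2\sigma_A^2\big).
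\end{align}
By Young's inequality, (\ref{coco}) and $0\preceq I-M\preceq I$,
\begin{align*}
\ip{(I-M)Z}{U}\le L\|(I-M)Z\|_F^2+\frac{\|U\|_F^2}{4L}\le L\ip Z{(I-M)Z}+\frac12\ip ZU .
\end{align*}
Since $2L\eta(I-M)=\gamma M\Delta$, this yields
\begin{align*}
2\ip Z{QV}\ge\eta\ip ZU+\gamma\ip Z{Q\Delta Z}.
\end{align*}
From $Q\preceq2I$, $\Delta\preceq2I$ and (\ref{coco}), we also have $\|V\|_Q^2\le8L\eta^2\ip ZU+4\gamma^2\ip Z{Q\Delta Z}$. Under the step size conditions,
\begin{align*}
-2\ip Z{QV}+2\|V\|_Q^2\le-\frac\eta2\ip ZU\le-\frac{\eta\mu}8\|Z\|_Q^2 .
\end{align*}
Iterating (\ref{step}), dividing by $n$ and using the bounds on $Q$ proves the lemma.

\section{Proof of Lemma \ref{lbias}}
Take $g\in\R^m$ with $g\perp\one$ and $\|g\|^2\le m\zeta^2$, and let $f_k(x)=\frac\mu2\|x\|^2+g_k\ip{e_1}{x}$. Then $x^*=0$, and by (\ref{fixed}) the only nonzero column of $X^\circ$ is $-K^{-1}Ag$. The maximum of $\frac1n\|K^{-1}Ag\|^2$ over $g$ is $\zeta^2\|K^{-1}\Gamma K^{-1}\|$. This is at most $\mathcal B(A)$, which is the first claim. When $\kappa=1$, all losses are quadratics with Hessian $\mu I$, and the same computation in each coordinate gives equality.

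For general losses, let $G$ have rows $\nabla f_k(x^*)$. Then $G=\Pi G$, $\|G\|_F^2\le m\zeta^2$ and $\one^TAG=0$. Let $X^*$ have all rows equal to $x^*$, and put
\begin{align*}
Z=X^\circ-X^*,\qquad U=\nabla H(X^\circ)-\nabla H(X^*),\qquad Z_0=-\tau\Delta^+AG .
\end{align*}
Equation (\ref{fixed}) can be written in the two forms
\begin{align*}
U+\Delta Z/\tau=-AG,\qquad U+\Delta(Z-Z_0)/\tau=0 .
\end{align*}
Pairing the first with $Z$ gives $\frac\mu2\|Z\|_F\le\|AG\|_F$. Pairing the second with $Z-Z_0$ gives
\begin{align*}
\ip UZ\le\ip U{Z_0}\le\sqrt{2L\ip UZ}\,\|Z_0\|_F,
\end{align*}
so $\|Z\|_F^2\le4\kappa\|Z_0\|_F^2$ by (\ref{coco}). The second claim now follows from $\|AG\|_F^2\le n\zeta^2\|\Gamma\|$ and $\|Z_0\|_F^2\le n\tau^2\zeta^2\|\Delta^+\Gamma\Delta^+\|$.

\section{Proof of Lemma \ref{lsub}}
Write $\Lambda=\Lambda(r)$ and $\theta=\sqrt{2r/n}$. Since $\Delta\succeq\lambda_2(I-\one\one^T/n)$, we have $\Lambda\ge\lambda_2>0$.

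\emph{Step 1: smooth orthonormal families are spread out.} Let $\Phi\in\R^{n\times k}$ have orthonormal columns and rows $\phi_i$, and put $\rho_i=\max\{\|\phi_i\|-\theta,0\}$. We claim the following inequality of Lieb--Thirring type:
\begin{align}\label{LT}
\sum_i\rho_i^2\le\frac{16}{\Lambda^2}\|\Delta\Phi\|_F^2 .
\end{align}
Let $u_i=\phi_i/\|\phi_i\|$ if $\rho_i>0$ and $u_i=0$ otherwise, and let $G$ have rows $g_i=\rho_iu_i$. We use the standard device of squaring inner products. The matrix $Y_{ij}=\rho_i\rho_j\ip{u_i}{u_j}^2$ is doubly nonnegative, and $\tr Y=\|G\|_F^2$. Since $\sum_ju_ju_j^T\preceq\theta^{-2}\Phi^T\Phi=\theta^{-2}I$ and $2\rho_i\rho_j\le\rho_i^2+\rho_j^2$,
\begin{align*}
\one^TY\one\le\sum_i\rho_i^2\sum_j\ip{u_i}{u_j}^2\le\frac n{2r}\tr Y .
\end{align*}
Hence (\ref{Lambda}) gives $\ip\Delta Y\ge\frac\Lambda2\|G\|_F^2$. With $c=\ip{u_i}{u_j}$, the inequality $1-c^2\le2(1-c)$ gives
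\begin{align*}
Y_{ii}+Y_{jj}-2Y_{ij}=(\rho_i-\rho_j)^2+2\rho_i\rho_j(1-c^2)\le2\|g_i-g_j\|^2\le2\ip{g_i-g_j}{\phi_i-\phi_j}.
\end{align*}
The last step holds because $g_i$ is $\phi_i$ minus its projection onto the ball of radius $\theta$, and this map is firmly nonexpansive. Summing with weights $w_{ij}/2$ yields $\ip\Delta Y\le2\ip G{\Delta\Phi}$. Therefore $\Lambda\|G\|_F\le4\|\Delta\Phi\|_F$, which is (\ref{LT}). If $\|\phi_i\|>2\theta$, then $\|\phi_i\|\le2\rho_i$, so
\begin{align}\label{heavy}
\sum_{i:\ \|\phi_i\|^2>8r/n}\|\phi_i\|^2\le\frac{64}{\Lambda^2}\|\Delta\Phi\|_F^2 .
\end{align}

\emph{Step 2: an approximate identity with small rows.} Let $\mathcal R$ be the compact convex set of $n\times n$ matrices whose rows have squared norm at most $8r/n$. Consider any $Y=\sum_j\nu_j\psi_j\psi_j^T$ with orthonormal $\psi_j$ and $\nu_1\ge\dots\ge\nu_n\ge\nu_{n+1}=0$. Put $\ell_{ik}=\sum_{j\le k}\psi_j(i)^2$, and let the $i$-th row of $R$ be
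\begin{align*}
\sum_{j:\ \ell_{ij}\le8r/n}\psi_j(i)\,\psi_j^T .
\end{align*}
Then $R\in\mathcal R$. The $i$-th entry of $(I-R)\psi_j$ equals $\psi_j(i)$ if $\ell_{ij}>8r/n$, and equals zero otherwise. Applying (\ref{heavy}) to $\psi_1,\dots,\psi_k$ gives, for every $k$,
\begin{align*}
\sum_{j\le k}\|(I-R)\psi_j\|^2\le\sum_{i:\ \ell_{ik}>8r/n}\ell_{ik}\le\frac{64}{\Lambda^2}\sum_{j\le k}\|\Delta\psi_j\|^2 .
\end{align*}
Multiplying by $\nu_k-\nu_{k+1}$ and summing over $k$, we obtain
\begin{align*}
\big\langle (I-R)^T(I-R)-64\Delta^2/\Lambda^2,\ Y\big\rangle\le0 .
\end{align*}
The left side is convex in $R$ and linear in $Y$. By the minimax theorem on $\mathcal R\times\{Y\succeq0:\tr Y=1\}$, a single $R\in\mathcal R$ works for all $Y$. This $R$ satisfies $\|(I-R)v\|\le8\|\Delta v\|/\Lambda$ for all $v$. In particular, $R\one=\one$.

\emph{Step 3: the projection.} Let $\mathcal V$ be spanned by the eigenvectors of $(I-R)^T(I-R)$ with eigenvalue at most $1/4$. Let $P$ be the orthogonal projection onto $R\mathcal V$, which contains $\one$. For $v\in\mathcal V$, we have $\|v\|\le2\|Rv\|$, and so $(Rv)_i^2\le\frac{32r}n\|Rv\|^2$. This proves $P_{ii}\le32r/n$. For arbitrary $v=v_0+v_1$ with $v_0\in\mathcal V$ and $v_1\perp\mathcal V$, the vectors $(I-R)v_0$ and $(I-R)v_1$ are orthogonal. Hence
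\begin{align*}
\|(I-P)v\|\le\|v-Rv_0\|\le\|(I-R)v_0\|+2\|(I-R)v_1\|\le\sqrt5\,\|(I-R)v\|\le\frac{8\sqrt5}{\Lambda}\|\Delta v\| .
\end{align*}
Squaring proves the lemma.

\section{Proof of Lemma \ref{lquad}}
Call a finitely supported law on $[0,1/q]^n$ \emph{admissible} if its mean is $\one$ and every outcome $y$ has $Py=\one$ and at most $7qn$ nonzero entries. We show that for every $c\in\R^n$ with $c\ge0$ and every $Y\succeq0$, some admissible law satisfies
\begin{align}\label{dual}
\sum_ic_i\Pr(y_i>0)\le78q\sum_ic_i,\qquad \ip Y{\Cov(y)}\le\frac{40}q\tr Y .
\end{align}
This suffices for the following reason. All admissible laws have the same mean, so their pairs $((\Pr(y_i>0))_i,\Cov(y))$ form a convex set. Suppose it missed the open convex set $\{(\pi,\Sigma):\max_i\pi_i<80q,\ \Sigma\prec\frac{80}qI\}$. A separating hyperplane would give $c\ge0$ and $Y\succeq0$, not both zero, for which the two left sides in (\ref{dual}) always sum to at least $80(q\sum_ic_i+\tr Y/q)$. This contradicts (\ref{dual}).

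Relabel the coordinates so that $c_1\ge\dots\ge c_n$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $Y$, padded with zeros. Write $P=\Phi\Phi^T$, where $\Phi$ has orthonormal columns and rows $\phi_i$, so that $\|\phi_i\|^2\le q$. We round the expensive coordinates first, and let the cheaper ones absorb the resulting change in $Py$.

\emph{The process.} Start from $y=\one$, and call $i$ \emph{free} if $0<y_i<1/q$. Run stages $j=0,\dots,\lceil\log_2n\rceil$, with $U_j=\{1,\dots,\min(2^j,n)\}$. At any moment of stage $j$, let $F$ be the set of free coordinates in $U_j$ and $B$ the set of free coordinates outside $U_j$. Let $G=\sum_{i\in B}\phi_i\phi_i^T$, and let $b$ be the number of eigenvalues of $G$ below $1/2$. The stage ends as soon as
\begin{align}\label{stop}
|F|\le2(b+q2^j).
\end{align}
Suppose that (\ref{stop}) fails. For $v$ supported on $F$, define $v'$ supported on $B$ by $v'_i=-\phi_i^TG^+\Phi^Tv$. Choose $v\ne0$ such that
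\begin{enumerate}
\item $\Phi^Tv$ is orthogonal to the $b$ lowest eigenvectors of $G$;
\item $v'$ is orthogonal to the $\lfloor q2^j\rfloor$ highest eigenvectors of $Y$;
\item $v^TPv\le4\sum_iP_{ii}v_i^2$ and $v^TYv\le4\sum_iY_{ii}v_i^2$.
\end{enumerate}
Such a $v$ exists. The first two conditions are fewer than $|F|/2$ linear equations. Each inequality in the third holds on a subspace of $\R^F$ of codimension at most $|F|/4$. Indeed, after its nonzero diagonal entries are scaled to one, a positive semidefinite matrix on $\R^F$ has trace at most $|F|$, and hence at most $|F|/4$ eigenvalues above $4$.

Conditions 1 and 3 give
\begin{align}\label{absorb}
\Phi^T(v+v')=0,\qquad \|v'\|^2=v^T\Phi G^+\Phi^Tv\le2v^TPv\le8q\|v\|^2 .
\end{align}
Replace $y$ by $y+s(v+v')$, where $s$ has mean zero and takes as values the two endpoints of the interval $\{s:y+s(v+v')\in[0,1/q]^n\}$. Only free coordinates move, and at least one of them ceases to be free. The process is therefore a martingale with at most $n$ moves, and it preserves $Py=\one$.

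At the end of the last stage, $b\le\operatorname{rank}P\le qn$ and $2^j<2n$, so at most $6qn$ coordinates are free. Since $\one^Ty=\one^TPy=n$, at most $qn$ coordinates equal $1/q$. The final law is thus admissible.

\emph{Inclusion probabilities.} Martingale increments are orthogonal, and $\operatorname{Var}(y_i)\le\E y_i^2\le1/q$. Together with (\ref{absorb}), this gives
\begin{align}\label{qv}
\E\sum_{\text{all moves}}s^2v_i^2\le\frac1q\quad\text{for each }i,\qquad \E\sum_{\text{moves in stages}\le j}s^2\|v'\|^2\le8\cdot2^j .
\end{align}
Consider the end of stage $j$. Coordinates outside $U_j$ have moved only through the vectors $v'$, and those that are no longer free have $|y_i-1|\ge1$. By (\ref{qv}), their expected number is at most $8\cdot2^j$. Hence $\E(n-|B|)\le9\cdot2^j$. Since $I-G\succeq0$ has trace at most $q(n-|B|)$, we get $\E b\le18q2^j$, and (\ref{stop}) gives $\E|F|\le38q2^j$. By Markov's inequality, the expected number of coordinates in $U_j$ equal to $1/q$ is at most $q2^j$. Zero coordinates stay zero, so the final vector satisfies
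\begin{align*}
\sum_{i\in U_j}\Pr(y_i>0)\le39q2^j .
\end{align*}
Consequently, $\sum_{i\le k}\Pr(y_i>0)\le78qk$ for every $k$. Summation by parts gives the first bound in (\ref{dual}).

\emph{Covariance.} By conditions 2 and 3, a move in stage $j$ satisfies
\begin{align*}
(v+v')^TY(v+v')\le8\sum_iY_{ii}v_i^2+2\nu_{\lfloor q2^j\rfloor+1}\|v'\|^2 .
\end{align*}
Using (\ref{qv}) and the monotonicity of the eigenvalues,
\begin{align*}
\ip Y{\Cov(y)}\le\frac8q\tr Y+16\sum_j2^j\nu_{\lfloor q2^j\rfloor+1}\le\frac8q\tr Y+32\int_0^\infty\nu_{\lfloor qx\rfloor+1}\,dx=\frac{40}q\tr Y .
\end{align*}
This is the second bound in (\ref{dual}).

\section{Proof of Lemma \ref{lcode}}
We use the following result \cite[Theorem 1.4]{kls}. For vectors $u_l$ and independent real random variables $\chi_l$ with finite support, there are values $\varepsilon_l$ in the supports of the $\chi_l$ such that
\begin{align}\label{kls}
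\Big\|\sum_l(\varepsilon_l-\E\chi_l)u_lu_l^T\Big\|\le4\Big\|\sum_l\operatorname{Var}(\chi_l)(u_lu_l^T)^2\Big\|^{1/2}.
\end{align}
Take $y$ from Lemma \ref{lquad} and independent uniform signs $\beta_i,\beta_i'$, and form
\begin{align*}
z=\Big(\sqrt{q/80}\,(y-\one),\ \big(\beta_i\sqrt{y_i}\big)_i,\ \big(\beta_i'1_{\{y_i>0\}}/\sqrt{80q}\big)_i\Big)\in\R^{3n}.
\end{align*}
Then $\|z\|^2\le n/80+n+7n/80\le2n$. The matrix $\E zz^T$ is block diagonal, is at most $I$, and has middle block $I$.

Let $N=288m$. For each outcome $z$, with probability $\pi_z$, let $u_z=z/\sqrt N$, and let $\chi_z$ be an unbiased rounding of $N\pi_z$ to a neighboring integer. Since $\operatorname{Var}(\chi_z)\le N\pi_z$, the right side of (\ref{kls}) is at most $4\sqrt{2n/N}\le1/3$. We obtain a list of outcomes $z^1,\dots,z^{N'}$, with repetitions, such that
\begin{align*}
\Big\|\frac1N\sum_lz^l(z^l)^T-\E zz^T\Big\|\le\frac13 .
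\end{align*}
For the corresponding vectors $y^l$ and every $i$, the three diagonal blocks give
\begin{align*}
\frac1N\sum_l(y^l-\one)(y^l-\one)^T\preceq\frac{320}{3q}I,\qquad \frac23\le\frac1N\sum_ly_i^l\le\frac43,\qquad |\{l:y_i^l>0\}|\le\frac{320}3qN .
\end{align*}
Averaging the middle relation over $i$ shows that $N'/N\in[2/3,4/3]$.

Define the $k$-th column of $A$ by
\begin{align*}
a_k=\int_{(k-1)/m}^{k/m}y^{\lceil N'x\rceil}\,dx .
\end{align*}
Its entries lie in $[0,1/(qm)]$ and sum to $n/m$. The row sums are $\frac1{N'}\sum_ly_i^l\in[1/2,2]$. Since $N'\ge m$, each $y^l$ contributes to at most two columns. A row therefore has at most $\frac{640}3qN=C_1qm$ nonzero entries, and $A\in\mathcal C(C_1qn)$.

Finally, subtracting $\one/m$ from every column leaves $A\Pi$ unchanged. By $\Pi\preceq I$ and Jensen's inequality,
\begin{align*}
\Gamma\preceq\frac1{nm}\sum_k(ma_k-\one)(ma_k-\one)^T\preceq\frac1{nN'}\sum_l(y^l-\one)(y^l-\one)^T\preceq\frac{160}{qn}(I-P),
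\end{align*}
where the last step also uses $P(y^l-\one)=0$.

\section{Proof of Lemma \ref{lval}}
We noted in Appendix C that $\Lambda(1)\ge\lambda_2$. For a unit eigenvector $v$ of $\lambda_2$, the matrix $Y=vv^T+\one\one^T$ is doubly nonnegative. Inserting it into (\ref{Lambda}) gives $\Lambda(1)\le\lambda_2$.

Next, let $k=\lceil8d\rceil\le n$, and apply (\ref{LT}) with $r=d$ to the $k$ lowest eigenvectors of $\Delta$. By the triangle inequality,
\begin{align*}
\frac{\sqrt k}2\le\sqrt k-\sqrt{2d}\le\Big(\sum_i\rho_i^2\Big)^{1/2}\le\frac{4\lambda_k\sqrt k}{\Lambda(d)},
\end{align*}
so $\Lambda(d)\le8\lambda_k$.

Finally, let $W$ be vertex-transitive and $\lambda=\lambda_{\lfloor d\rfloor+1}$. The spectral projection $P$ of $\Delta$ onto the eigenvalues strictly below $\lambda$ has rank at most $d$ and constant diagonal. All its entries are therefore at most $d/n$. For doubly nonnegative $Y$, it follows that
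\begin{align*}
\ip\Delta Y\ge\lambda\big(\tr Y-\ip PY\big)\ge\lambda\Big(\tr Y-\frac dn\one^TY\one\Big),
\end{align*}
and hence $\Lambda(d)\ge\lambda$.

\end{document}
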